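# Learning with coverage in place of mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a learner who watches one trajectory of an unknown process can select from it a nearly iid sample of asymptotically optimal size. The labels must follow a fixed conditional law, and each covariate must have a smooth density given the past, as it does under Gaussian process noise. These densities are unknown and may be chosen by an adaptive adversary. No mixing, stationarity or Markov property is assumed. Our rule returns $n$ observations, and every event concerning them is at most $1+o(1)$ times as likely as under iid sampling from a design chosen by the learner. The rule finishes once the trajectory has *covered* that design, and no rule can finish appreciably sooner. Thus iid guarantees carry over with leading constant one, for every algorithm, hypothesis class and bounded loss. For dynamical systems, one trajectory simulates independent rollouts. The optimal cost of each simulated reset is the controllability index, whatever the mixing time.

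## 1 Introduction

A basic task in learning from dependent data is to estimate $f_\star$ from one trajectory of the model
$$Y_t=f_\star(X_t)+W_t,\qquad t=1,2,\dots \tag{1.1}$$
The usual reduction to independent data is blocking [22], which divides the sample size by a mixing time. Ziemann and Tu [23] showed that this loss is often avoidable. For realizable classes with a trajectory hypercontractivity property, least squares attains the iid rate after a burn-in. In their experiments, its risk even approaches that of an independent baseline with ratio one. They ask how far the phenomenon extends, and whether a condition like hypercontractivity is necessary.

Results of this kind are proved for one estimator and one loss at a time. On a finite state space, a single argument covers them all. The learner draws an iid design in advance, which fixes a quota for each state, and keeps the first visits to each state until its quota is met. The result is an exact iid sample. The dynamics affect only the waiting time.

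On a continuous state space this argument breaks down, since the trajectory never hits a prescribed point. Rejection sampling could replace it if the density $p_t$ of $X_t$ given the past were known. But $p_t$ depends on the unknown system, and it may change arbitrarily after producing a single draw, so it cannot even be estimated. We show that the learner does not need to know it.

**Contributions.** Let $\nu$ be a design density chosen by the learner, and suppose that the $p_t$ are smooth. Our main result (Theorem 4.1) gives a rule, independent of the process, that selects a list $S$ of $n$ observations. Informally,
$$\mathbf E\big[F(S)\,\mathbf 1\{\text{the rule finishes}\}\big]\le(1+o(1))\,\mathbf E F(n\text{ iid observations with design }\nu) \tag{1.2}$$
for every $F\ge0$. The rule finishes by time $T$ provided that $\sum_{t\le T}p_t$ slightly exceeds $n\nu$. We call this condition *coverage*, and show that it is also necessary (Proposition 6.1).

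Since $F$ is arbitrary, (1.2) transfers any iid risk bound. It needs no hypercontractivity, realizability or entropy condition (Corollary 4.1). For ergodic covariates, the rule keeps a fraction of the data arbitrarily close to one, with no assumption on the rate of mixing (Corollary 4.2). For smooth processes, this answers both questions of [23], provided that the learner may discard a small part of the data.

Section 7 treats systems driven by Gaussian noise. A trajectory of length $T$ yields about $T/(\ell+\kappa)$ nearly independent rollouts of length $\ell$, where $\kappa$ is the controllability index. This number is optimal.

The generality has a price. The design must have bounded support, and the burn-in grows very quickly with the dimension. We therefore do not supersede the polynomial burn-in times of [23] for parametric systems. A burn-in exponential in the dimension is unavoidable for any reduction of this type (Proposition 7.1).

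## 2 Related work

**Learning from dependent data.** Rates without deflation are known for linear and generalized linear systems [18, 11] and for hypercontractive classes [23]. Ziemann, Tu, Pappas and Matni [24] treat misspecified square loss under $\beta$-mixing and a norm comparison on the class. Deb and Mukherjee [6] show that sufficiently rich classes retain iid rates under polynomial mixing. Block, Rakhlin and Shetty [5] analyze well-specified least squares on smoothed adaptive data. Voitovych et al. [21] allow general dependence when a simulator of the process is available. Grama and Neumann [9] prove that scalar autoregression with a sufficiently smooth regression function is asymptotically equivalent to regression. Our comparison is one-sided, but it holds in every dimension and asks nothing of the regression function.

**Comparing trajectories with iid samples.** The finite-state argument above is classical [3], and is used in reinforcement learning, for example in [12]. On general spaces, the soft local times of Popov and Teixeira [15] show that a trajectory can be coupled so as to contain an iid sample. Our coverage function is modeled on theirs. Haghtalab, Roughgarden and Shetty [10] prove the opposite inclusion for smoothed adversaries. Both couplings are built from the conditional densities, so the learner cannot locate the iid points. Approximate rejection sampling [4] likewise uses the density ratio. De Bernardini, Gallesco and Popov [2] show that the unordered sample of a Markov chain is close to iid when one step of the chain is already close to stationarity.

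**Ideas we use.** Generating a sample through a sufficient statistic is a standard device, used for sample amplification in [1]. Online thinning was used in [8] to control the discrepancy of iid points of known law. Lemma A.2 is a conditional limit theorem of the kind in [7]. To our knowledge, the use of prescribed moments to cancel unknown, adaptively chosen proposal densities is new.

## 3 Problem formulation

The observations $Z_t=(X_t,Y_t)$, $t\ge1$, are adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$, which may contain hidden variables. The covariate $X_t$ lies in $\mathbb R^d$, and the label $Y_t$ lies in a standard Borel space. The design is supported on a cube, which we rescale to $\mathsf C=[0,1]^d$. The process may leave $\mathsf C$ for arbitrarily long periods.

**Assumption 3.1 (Labels).** There is a Markov kernel $Q$ such that, on $\{X_t\in\mathsf C\}$, the law of $Y_t$ given $\mathcal F_{t-1}$ and $X_t$ is $Q(X_t,\cdot)$.

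This assumption is in force throughout. The kernel is unknown and need only be measurable. Future covariates may depend on past labels. For (1.1), the assumption holds when the conditional law of $W_t$ depends only on $X_t$. Unlike the martingale difference condition of [23], it does not let the noise law vary with the rest of the past.

A *selection rule* reads the observations in order and may use independent randomness. It stops at a time $\tau\le\infty$. If $\tau<\infty$, it returns $S=(Z_{t_1},\dots,Z_{t_n})$ for distinct indices $t_i\le\tau$. We write $S_T=S$ if $\tau\le T$, and let $S_T$ be a failure symbol otherwise.

Given a probability density $\nu$ on $\mathsf C$, let $S^{\rm iid}$ consist of $n$ independent draws from $\nu(x)\,dx\,Q(x,dy)$. We write $d_{\rm TV}$ for the total variation distance between the laws of two random variables.

## 4 Results

### 4.1 Smoothness and coverage

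**Definition 4.1 (Smooth process).** The process is *$(B,s)$-smooth* if, for each $t$, the law of $X_t$ given $\mathcal F_{t-1}$, restricted to $\mathsf C$, almost surely has a $C^s$ density $p_t$ with
$$|\partial^\beta p_t(x)|\le B^{|\beta|}p_t(x)\qquad\text{for all }x\in\mathsf C,\ 1\le|\beta|\le s .$$

The case $p_t\equiv0$ is allowed. Integrating the first-order bound gives
$$p_t(x)\le e^{B\|x-x'\|_1}p_t(x'),\qquad x,x'\in\mathsf C. \tag{4.1}$$
Smoothness says that the covariate is randomized at the scale $1/B$. At larger scales, the process may be metastable, nonstationary or adversarially controlled.

**Definition 4.2 (Coverage).** Put $G_T=\sum_{t=1}^Tp_t$. For $\eta,\gamma\in(0,1)$, define the event
$$\mathrm{Cov}_T=\big\{G_T(x)\ge(1+\eta)\,n\,\nu(x)+n^\gamma\ \text{ whenever }\nu(x)>0\big\}.$$

If the covariates are iid with density $p$, coverage occurs at roughly $T=n\sup(\nu/p)$. This is the cost of classical rejection sampling when $p$ is known.

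### 4.2 Learning with coverage

**Theorem 4.1.** *Fix $d\ge1$ and $\eta,\gamma\in(0,1)$. Put $c=\gamma/(21d^2)$ and $s=\lceil2/c\rceil$. There is $n_0=n_0(d,\eta,\gamma)$ with the following property. For every $n\ge n_0$ and every probability density $\nu\le n$ on $\mathsf C$, there is a selection rule, depending only on $(d,\eta,\gamma,n,\nu)$, such that for every $(B,s)$-smooth process with $B\le n^c$:*

*(a) For every measurable $F\ge0$,*
$$\mathbf E\big[F(S)\mathbf 1\{\tau<\infty\}\big]\le(1+n^{-c})\,\mathbf EF(S^{\rm iid}).$$

*(b) For every $T$,*
$$\mathbf P(\{\tau>T\}\cap\mathrm{Cov}_T)\le \exp(-n^c).$$

*In particular, $d_{\rm TV}(S_T,S^{\rm iid})\le n^{-c}+\exp(-n^c)+\mathbf P(\mathrm{Cov}_T\text{ fails})$.*

The rule never reads the labels. Part (a) has no additive error and does not assume coverage. For example, any test of level $\alpha$ for iid data has level at most $(1+n^{-c})\alpha$ when applied to $S$, however small $\alpha$ is. Taking $F$ to be a risk gives the following.

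**Corollary 4.1.** *In the setting of Theorem 4.1, let $\mathcal A$ be any learning algorithm and let $\mathcal R$ be any risk functional with values in $[0,M]$. Set $\widehat f=\mathcal A(S)$ if $\tau\le T$, and choose $\widehat f$ arbitrarily otherwise. Then*
$$\mathbf E\mathcal R(\widehat f)\le(1+n^{-c})\,\mathbf E\mathcal R(\mathcal A(S^{\rm iid}))+M\big(\mathbf P(\mathrm{Cov}_T\text{ fails})+e^{-n^c}\big).$$

This covers classification, misspecified models, non-Donsker classes and specific optimization methods. It does not conflict with the agnostic lower bound of [14], which ranges over chains that need not satisfy our assumptions.

Our second corollary uses the risk studied in [23], and does not require the covariate law to be known. Let $\Gamma$ be Samson's dependency matrix of $X_1,\dots,X_T$, as in [23, Definition 4.2].

**Corollary 4.2.** *Let $\{X_t\}$ be stationary and ergodic, with values in $\mathsf C$ and marginal density $\pi$. Suppose that the process is $(B,84d^2)$-smooth for a fixed $B$. Let $\mathcal A$ be any regression algorithm whose outputs $f$ satisfy $\|f-f_\star\|_\infty^2\le M$. Fix $\eta\in(0,1)$, put $n=\lfloor(1-\eta)T\rfloor$ and $c=1/(42d^2)$, and define the iid risk*
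$$R_n=\sup_{\nu:\ |\nu/\pi-1|\le\eta}\mathbf E\|\mathcal A(S^{\rm iid})-f_\star\|^2_{L^2(\nu)} .$$
*There are a constant $C=C(d,B,\eta)$ and, for $T\ge C$, a selection rule depending only on $(d,B,\eta,T)$ such that the estimator $\widehat f$ of Corollary 4.1 satisfies*
$$\mathbf E\|\widehat f-f_\star\|^2_{L^2(\pi)}\le\frac{1+n^{-c}}{1-\eta}\,R_n+M\delta_T .$$
*Here $\delta_T\to0$ under ergodicity alone, and*
$$\delta_T\le C\exp\big(-T/(C\|\Gamma\|_{\rm op}^2)\big)+e^{-n^c}.$$

For comparison, Corollary 4.1 of [23] assumes hypercontractivity, metric entropy of order $\varepsilon^{-q}$ with $q<2$, and $\|\Gamma\|_{\rm op}^2=o(T^{2/(2+q)})$. Here the class is arbitrary. The remainder is smaller than every power of $T$ as soon as $\|\Gamma\|^2_{\rm op}=o(T/\log T)$.

## 5 Proof techniques

This section explains the idea and defines the rule. The analysis is in Appendix A.

**Why quotas are not enough.** A first attempt is to cut $\mathsf C$ into cells of side $h$ and treat the cells as states. A point kept in a cell then has density proportional to $p_t$, which departs from uniform by order $h$. Heuristically, these biases add up to a divergence of order $nh^2$. Cells much smaller than $n^{-1/d}$ are rarely visited, so this does not vanish when $d\ge2$.

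**Prescribing moments.** We let the learner draw in advance the *polynomial moments* of the sample in each cell, as well as its size. Suppose that $m$ points remain to be collected in a cell. Imagine them as iid uniform points $u_1,\dots,u_m$ conditioned to have the moments that are still missing. The learner accepts a visit with probability proportional to the conditional density of $u_1$.

If the visit has unknown density $q$, this tilts the law of the imagined points by $q(u_1)$. For a symmetric function $H$, exchangeability gives
$$\frac{\mathbf E[q(u_1)H]}{\mathbf E[q(u_1)]}=\frac{\mathbf E[\bar qH]}{\mathbf E[\bar q]},\qquad \bar q=\frac1m\sum_{i=1}^mq(u_i). \tag{5.1}$$
If $q$ is a polynomial of low degree, then $\bar q$ is determined by the moments, and the right side equals $\mathbf EH$. The unknown density changes the order in which the points arrive, but not the law of the final set.

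The last few points are nearly determined by the moments, so the trajectory would not hit them. We therefore blur the moments slightly and collect the last points by waiting in very small subcells.

**The rule.** Set
$$\theta=(1+\eta)^{1/5}-1,\qquad k=\lfloor n^{3c}\rfloor,\qquad\sigma=k^{-d},\qquad r=k^{-2d-2}.$$
Cut $\mathsf C$ into $k^d$ *cells* of side $1/k$, and each cell into *subcells* of side $r/k$. A point $x=x_a+u/k$ of cell $a$ has *local coordinate* $u\in[0,1]^d$. Let $\nu_a$ be the supremum of $\nu$ on cell $a$. Call the cell *active* if $\nu_a>0$, and give it the quota
$$N_a=\lceil(1+\theta)^2n\nu_ak^{-d}\rceil+2k .$$

Let $\Phi:[0,1]^d\to\mathbb R^D$ list an orthonormal basis of the mean-zero polynomials of degree less than $s$. Let $g_0$ be the uniform density on $[-\sigma,\sigma]^D$. For $m\ge1$ define
$$g_m(b)=\int g_0\Big(b-\sum_{i=1}^m\Phi(u_i)\Big)du_{1:m},\qquad w_{m,b}(u)=\frac{g_{m-1}(b-\Phi(u))}{g_m(b)} .$$
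Thus $g_m$ is the density of the blurred moments of $m$ uniform points. Whenever $g_m(b)>0$, the function $w_{m,b}$ is a probability density on $[0,1]^d$.

Each active cell holds a count $m$ and a balance $b$. Initially $m=N_a$ and $b\sim g_{N_a}$, independently across cells. The cells run Phases 1 and 2 in parallel. To *abort* is to set $\tau=\infty$.

1. **While $m>k$.** Abort if $\sup_uw_{m,b}(u)>1+\theta$. When $X_t$ falls in the cell at local coordinate $u$, keep $Z_t$ with probability $w_{m,b}(u)/(1+\theta)$. If it is kept, replace $(m,b)$ by $(m-1,b-\Phi(u))$.
2. **When $m$ reaches $k$.** Draw $v_{1:k}$ from the density $g_0(b-\sum_i\Phi(v_i))/g_k(b)$. For $i=1,\dots,k$ in turn, keep the next observation that falls in the subcell containing $v_i$.
3. **When all quotas are met.** Draw independent $M_a\sim\mathrm{Poisson}((1+\theta)n\nu_ak^{-d})$, and abort if some $M_a>N_a$. Choose $M_a$ of the kept observations in cell $a$ uniformly at random, and retain each with probability $\nu(X_t)/\nu_a$. Abort if fewer than $n$ are retained in total. Otherwise return $n$ of them, chosen uniformly and in random order.

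Almost surely $g_m(b)>0$ at every stage, so the rule is well defined.

### 5.1 Handling unbounded trajectories

A Gaussian density has large logarithmic derivatives far from its mean. The following truncation deals with this.

**Lemma 5.1.** *Suppose that $X_t$ given $\mathcal F_{t-1}$ is $N(\mu_t,\Sigma)$, where $\Sigma\succ0$ is fixed and $\mu_t$ is any $\mathcal F_{t-1}$-measurable vector. For $R\ge1$, let $X_t'=X_t$ if $\mathrm{dist}(\mu_t,\mathsf C)\le R$, and let $X_t'$ be a fixed point outside $\mathsf C$ otherwise. Then $\{X'_t\}$ is $(CR,s)$-smooth, where $C=C(d,s,\Sigma)$. The rule acts identically on the two processes up to time $T$, except with probability $CTe^{-R^2/C}$.*

*Proof.* A derivative of order $j$ of the Gaussian density is the density times a polynomial of degree $j$ in $x-\mu_t$. This gives smoothness. The rule ignores points outside $\mathsf C$, so it can act differently only if $\|X_t-\mu_t\|_2>R$ for some $t\le T$. ∎

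## 6 Necessity of coverage and smoothness

No rule can work with substantially less coverage than Theorem 4.1 requires, even if it knows the process.

**Proposition 6.1.** *For every selection rule, every Borel set $A\subset\mathsf C$ and every $\eta\in(0,1)$,*
$$\mathbf P\Big(\int_AG_T\le(1-\eta)\,n\int_A\nu\Big)\le d_{\rm TV}(S_T,S^{\rm iid})+2\exp\Big(-\frac{\eta^2n}{16}\int_A\nu\Big).$$

Upper and lower bounds on the densities suffice when the densities are known. When they are unknown, the order of smoothness has to grow with the dimension, even for independent covariates.

**Proposition 6.2.** *Fix integers $1\le s<d/2$ and $K\ge1$. Let $\nu$ be uniform, let $T=Kn$, and let the labels be constant. For every sequence of selection rules, there are densities $\frac12\le p^{(n)}\le2$ such that the iid process with marginal $p^{(n)}$ is $(1,s)$-smooth and $d_{\rm TV}(S_T,S^{\rm iid})\to1$.*

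## 7 System identification

Consider the system
$$\xi_{t+1}=f_\star(\xi_t)+HV_t,\qquad V_t\overset{\rm iid}\sim N(0,I), \tag{7.1}$$
started from any fixed $\xi_0\in\mathbb R^d$. We treat two cases.

- **Nonlinear.** The map $f_\star$ is measurable and $HH^{\mathsf T}\succ0$. We set $\kappa=1$.
- **Linear.** The map is $f_\star(x)=Ax$ and $(A,H)$ is controllable. We let $\kappa$ be the least $j$ for which $[H,AH,\dots,A^{j-1}H]$ has rank $d$.

A *rollout* of length $\ell\ge0$ is a segment $(\xi_t,\dots,\xi_{t+\ell})$. For $\ell=1$, it is one sample of the regression problem (1.1). In this section a rule may select rollouts with any distinct starting times.

**Theorem 7.1.** *Suppose that (7.1) has an invariant probability law, and let $\pi$ be its continuous positive density. Let $\nu$ be a bounded density with bounded support, and put $K=\sup(\nu/\pi)$. Fix $\eta\in(0,1)$ and let*
$$T=\lceil(1+\eta)K(\ell+\kappa)\,n\rceil .$$
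*There is a rule, depending only on $(\nu,n,\eta,\ell,\kappa)$, whose output from $\xi_0,\dots,\xi_T$ is within total variation distance $o(1)$, as $n\to\infty$, of $n$ independent rollouts of length $\ell$ started from $\nu$.*

If $\nu$ is $\pi$ conditioned on a large cube, then $K$ is arbitrarily close to one. The theorem includes both families of systems studied in [23]. For generalized linear dynamics it does not need an expansive link function, so ReLU links are allowed. More generally, $f_\star$ need not be continuous or contracting. The invariant law is used only to verify coverage.

**Proposition 7.1.** *(a) If a rule selects $n>T/(\ell+\kappa)+1$ rollouts from $\xi_0,\dots,\xi_T$, then for every density $\nu$ its output is at total variation distance one from independent rollouts started from $\nu$.*

*(b) Let $\xi_{t+1}=\rho\xi_t+\sqrt{1-\rho^2}\,V_t$ with $\rho\in(0,1)$ and $\xi_0\sim\pi=N(0,I_d)$. Let $L\ge1$ satisfy $\rho^L\ge1/2$. If a rule selects $n>T/L+1$ states, then for every $\nu\le2\pi$ its output is at distance at least $1-5T^2e^{-c_0d}$ from $\nu^{\otimes n}$. Here $c_0>0$ is universal.*

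By (a), the cost of $\kappa$ steps per reset is exact. By (b), a reduction to iid data must lose a factor of order $1/(1-\rho)$ until $T$ is exponential in $d$.

## 8 Conclusion

For smooth processes, a trajectory can be turned into an iid sample precisely when it covers the design. Mixing matters only as one way of proving coverage, and the hypothesis class plays no role in the reduction. Two questions remain. We use order $d^2$ derivatives, while Proposition 6.2 requires only $d/2$, and we do not know the true threshold. We have also not studied the computational cost of the rule, which evaluates the densities $g_m$.

## Appendix A. Proof of Theorem 4.1

In this appendix, $C$ denotes constants depending only on $(d,\eta,\gamma)$, and $n$ is large in terms of these parameters. We will use
$$B/k\le2n^{-2c},\qquad e^{dB/k}\le1+\theta\le2,\qquad\sum_aN_a\le3n^2,\qquad k^{2d^2+3d+1}\le n^\gamma/k. \tag{A.1}$$
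The third bound follows from $\nu\le n$. The last follows from $2d^2+3d+2\le7d^2$.

Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the randomness used in the initialization and in Phases 1 and 2 up to time $t$. That randomness is independent of the process. Hence $p_t$ and $Q$ still describe the law of $Z_t$ given $\mathcal G_{t-1}$.

### A.1 Two lemmas

**Lemma A.1.** *Let $I_t\in\{0,1\}$ be adapted to a filtration, with conditional means $e_t$ given the past. For all $\lambda\in\mathbb R$ and $x>0$,*
$$\mathbf P\Big(\lambda\sum_{t\le T}I_t-(e^\lambda-1)\sum_{t\le T}e_t\ge x\Big)\le e^{-x}.$$

*Proof.* The conditional mean of $e^{\lambda I_t}$ is $1+(e^\lambda-1)e_t\le\exp((e^\lambda-1)e_t)$. Iterate and apply Markov's inequality. ∎

**Lemma A.2.** *There are $z_0>0$ and $m_0$, depending only on $(d,s,\theta)$, such that $\sup_uw_{m,b}(u)\le1+\theta$ whenever $m\ge m_0$, $\|b\|_2\le z_0m$ and $\sigma\le1$.*

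*Proof.* Put $\Lambda(\lambda)=\log\int e^{\lambda\cdot\Phi(u)}du$. For $\|\lambda\|_2\le1$, let $U$ have density $e^{\lambda\cdot\Phi-\Lambda(\lambda)}$, and let $\varphi_\lambda$ be the characteristic function of $\Phi(U)$.

We use the van der Corput estimate [19, Proposition 2.1], after an affine change of variables. If $P$ is a real polynomial of degree at most $s$, and $\psi$ is $C^1$ on a fixed ball containing the cube, then
$$\Big|\int_{[0,1]^d}e^{iP}\psi\Big|\le C\,\|\psi\|_{C^1}\,|P|^{-1/s}.$$
Here $|P|$ is the sum of the absolute values of the nonconstant coefficients. It follows that $|\varphi_\lambda(\omega)|\le C\|\omega\|_2^{-1/s}$ uniformly in $\lambda$. So $\int|\varphi_\lambda|^{sD+1}$ is uniformly bounded.

For $\omega\ne0$ the polynomial $\omega\cdot\Phi$ is nonconstant, so $|\varphi_\lambda(\omega)|<1$. By compactness and the decay estimate, $|\varphi_\lambda|$ is bounded away from one outside any neighborhood of the origin, uniformly in $\lambda$. Also, $\Phi$ is bounded and its covariance $\nabla^2\Lambda(\lambda)$ is uniformly nondegenerate.

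These are the bounds used in the Fourier inversion proof of the local limit theorem [16, Section XV.5], which therefore holds uniformly in $\lambda$. For large $j$, the sum of $j$ independent copies of $\Phi(U)$ has a continuous density $f_j^\lambda$, and
$$\sup_{\|\lambda\|_2\le1}\sup_x\Big|j^{D/2}f_j^\lambda(x)-\phi_\lambda\Big(\frac{x-j\nabla\Lambda(\lambda)}{\sqrt j}\Big)\Big|\to0, \tag{A.2}$$
where $\phi_\lambda$ is the $N(0,\nabla^2\Lambda(\lambda))$ density.

We have $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$. For small $z_0$, the inverse function theorem gives $\lambda$ with $\nabla\Lambda(\lambda)=b/m$ and $\|\lambda\|_2\le2z_0$. Now use $f_j^0(x)=e^{j\Lambda(\lambda)-\lambda\cdot x}f_j^\lambda(x)$ and (A.2). As $m\to\infty$, uniformly in $b$, in $u$ and in $\|\zeta\|_\infty\le1$,
$$\frac{f^0_{m-1}(b-\zeta-\Phi(u))}{f^0_m(b-\zeta)}=(1+o(1))\,e^{\lambda\cdot\Phi(u)-\Lambda(\lambda)} .$$
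The right side is at most $1+\theta$ if $z_0$ is small and $m$ is large. Since $g_j=f_j^0*g_0$, averaging the numerator and the denominator over $\zeta\sim g_0$ proves the claim. ∎

### A.2 The law of the kept observations

An *array* consists of $N_a$ labeled points in each active cell $a$. Let $\mathbf Z$ be the array of kept observations, defined on the event $\mathrm{Full}$ that all quotas are met. Let $\mathbf Z^\circ$ be an array of independent points, each uniform in its cell and labeled by $Q$.

**Proposition A.1.** *Let $\widetilde F\ge0$ be a bounded measurable function of arrays that is invariant under permutations within each cell. Then*
$$\mathbf E[\widetilde F(\mathbf Z)\mathbf 1_{\rm Full}]\le(1+n^{-c})\,\mathbf E\widetilde F(\mathbf Z^\circ).$$

*Proof.* **Step 1: a value process.** Since $\Phi$ is Lipschitz, there is $C_0$ such that
$$\Big\|\sum_{i\le k}\Phi(u_i)-\sum_{i\le k}\Phi(v_i)\Big\|_\infty\le C_0kr$$
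whenever $u_i$ and $v_i$ share a subcell for each $i$. Put
$$\sigma'=\sigma+C_0kr=(1+C_0k^{-d-1})\sigma\le2\sigma,$$
and let $g_0'$ be the uniform density on $[-\sigma',\sigma']^D$.

Attach to each cell a finite measure on the local coordinates of its missing points. In Phase 1, in state $(m,b)$, this measure is
$$K_{m,b}(du_{1:m})=\frac{g_0'\big(b-\sum_i\Phi(u_i)\big)}{g_m(b)}\,du_{1:m}.$$
In Phase 2, it is the product of the uniform laws on the subcells still to be hit.

Define $V_t$ as follows. Hold fixed the observations kept up to time $t$. Integrate $\widetilde F$ over the missing points using the product of the cells' measures, and over their labels using $Q$. Set $V_t=0$ after an abort in Phase 1. Once all quotas are met, $V_t=\widetilde F(\mathbf Z)$.

Averaging $K_{N_a,b}$ over $b\sim g_{N_a}$ gives a measure with density at most $\int g_0'=1$. The initial balances are independent, so
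$$\mathbf EV_0\le\mathbf E\widetilde F(\mathbf Z^\circ). \tag{A.3}$$

The value changes only when an observation is kept. In Steps 2–4 we condition on $\mathcal G_{t-1}$ and on the event that $Z_t$ is kept in a given cell $a$. We may assume that this event has positive conditional probability, so that $p_t>0$ on $\mathsf C$. The decision to keep does not use $Y_t$, so the label still has law $Q(X_t,\cdot)$. Aborting only lowers the value, so we ignore it.

**Step 2: a point kept in Phase 1.** Put $q(u)=p_t(x_a+u/k)/p_t(x_a)$ and $w=w_{m,b}$. The kept point has density $qw/\int qw$. By (4.1) and smoothness, $\frac12\le q\le2$ and $|\partial^\beta q|\le2(B/k)^{|\beta|}$. Taylor's theorem gives $\alpha_0\in\mathbb R$ and $\alpha\in\mathbb R^D$ such that
$$\|q-\alpha_0-\alpha\cdot\Phi\|_\infty\le C(B/k)^s,\qquad\|\alpha\|_2\le CB/k .$$
Let $\bar q=\frac1m\sum_iq(u_i)$. On the set where $\|b-\sum_i\Phi(u_i)\|_\infty\le\sigma'$, which carries $K_{m,b}$, we get
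$$\Big|\bar q-\alpha_0-\frac{\alpha\cdot b}m\Big|\le C\Big(\frac{B\sigma}{km}+(B/k)^s\Big). \tag{A.4}$$
By the definition of $w$ and symmetry,
$$\int qw=\int\bar q\;\frac{g_0(b-\sum_i\Phi(u_i))}{g_m(b)}\,du_{1:m}.$$
This is an average of $\bar q$ over tuples that satisfy (A.4), and it is at least $\frac12$. Therefore, $K_{m,b}$-almost everywhere,
$$\frac{\bar q}{\int qw}\le e^{\varepsilon_m},\qquad\varepsilon_m=C\Big(\frac{B\sigma}{km}+(B/k)^s\Big). \tag{A.5}$$

Write $V_{t-1}=\int H\,dK_{m,b}$. Here $H(u_{1:m})$ is obtained by integrating out all missing labels and the missing points of the other cells. It is nonnegative and symmetric. Wherever $w(u_1)>0$, the definitions give
$$w(u_1)\,du_1\,K_{m-1,b-\Phi(u_1)}(du_{2:m})=K_{m,b}(du_{1:m}).$$
So the conditional mean of the new value, computed with the measure $K_{m-1,b-\Phi(u_1)}$, is at most
$$\frac{\int q(u_1)H\,dK_{m,b}}{\int qw}=\frac{\int\bar qH\,dK_{m,b}}{\int qw}\le e^{\varepsilon_m}V_{t-1}.$$
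The equality uses the symmetry of $H$ and of $K_{m,b}$. The inequality is (A.5).

**Step 3: entering Phase 2.** If the count has just reached $k$, the measure $K_{k,b}$ is replaced by a random product of uniform laws. Averaged over $v_{1:k}$, this product has density at $u_{1:k}$ equal to the mean of
$$g_0\Big(b-\sum_i\Phi(v_i)\Big)\Big/g_k(b)$$
over the tuples $v$ that lie in the same subcells as $u$. This density is at most $(2\sigma)^{-D}/g_k(b)$. It vanishes unless $\|b-\sum_i\Phi(u_i)\|_\infty\le\sigma'$. So the averaged measure is at most $(\sigma'/\sigma)^DK_{k,b}$. The mean value grows by a further factor of at most $\exp(Ck^{-d-1})$.

**Step 4: a point kept in Phase 2.** By (4.1), its density is at most $e^{dBr/k}$ times the uniform density on its subcell. The mean value grows by at most this factor.

**Step 5: summing the costs.** Let $E_t$ be the sum of the logarithms of the factors in Steps 2–4 incurred up to time $t$. The factor at time $t$ is determined by $\mathcal G_{t-1}$ and by the cell, if any, in which $Z_t$ is kept. Hence $e^{-E_t}V_t$ is a nonnegative supermartingale.

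Each cell passes through each count at most once. By (A.1) and $cs\ge2$, for all $t$,
$$E_t\le Ck^d\,\frac{B\sigma}k\log n+Cn^2(B/k)^s+\frac Ck+k^{d+1}\frac{dBr}k\le Cn^{-2c}\log n .$$
For large $n$, this is at most $\log(1+n^{-c})$. Fatou's lemma and (A.3) finish the proof. ∎

### A.3 Proof of part (a)

By monotone convergence, we may take $F$ bounded. Let $\widetilde F$ be the mean of $F(\text{output})\mathbf 1\{\text{no abort}\}$ when Phase 3 is run on a given array. This function is invariant under permutations within cells.

Extend $\mathbf Z^\circ$ to infinitely many independent points in each cell, and take the first $M_a$ of them in cell $a$. After thinning, the retained points form a Poisson process with intensity $(1+\theta)n\nu(x)\,dx\,Q(x,dy)$. Given that there are at least $n$ of them, a random ordered choice of $n$ has the law of $S^{\rm iid}$. Aborting when some $M_a>N_a$ only removes mass. Thus $\mathbf E\widetilde F(\mathbf Z^\circ)\le\mathbf EF(S^{\rm iid})$, and Proposition A.1 gives (a). ∎

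### A.4 Proof of part (b)

If $\tau>T$, then the rule aborts in Phase 1, or it is still waiting at time $T$, or it aborts in Phase 3.

**Aborting in Phase 1.** Fix a cell and put $z=b/m$. By Lemma A.2, this cell causes no abort while $\|z\|_2\le z_0$. Initially, $z$ is an average of $N_a\ge2k$ independent bounded centered vectors, plus $O(\sigma)$. By Hoeffding's inequality, its norm is at most $z_0/3$ except with probability $Ce^{-k/C}$.

Keeping a point $u$ changes $z$ by $(z-\Phi(u))/(m-1)$. Given the past and the event that a point is kept in this cell at time $t$, that point has density $qw/\int qw$. By (4.1), $|q/\int qw-1|\le CB/k$. By symmetry, $\int\Phi w$ is an average of $\frac1m\sum_i\Phi(u_i)$ over tuples with $\|b-\sum_i\Phi(u_i)\|_\infty\le\sigma$. The conditional mean of $\Phi(u)$ is therefore within $C(B/k+\sigma/m)$ of $z$.

The norms of the conditional means of the increments thus sum to at most $C((B/k)\log n+\sigma)\le z_0/3$. Index the centered increments by the successive kept points, and set them to zero if no further point is kept. They form a martingale difference sequence, bounded by $C/m$ at count $m>k$. Since $\sum_{m>k}m^{-2}\le1/k$, the maximal Azuma–Hoeffding inequality bounds the norm of every partial sum by $z_0/3$, except with probability $Ce^{-k/C}$.

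A union bound over cells shows that an abort in Phase 1 has probability at most $Ck^de^{-k/C}$.

**Still waiting at time $T$.** Fix an active cell $a$, and let $\underline p_t$ be the infimum of $p_t$ on it. In Phase 1, the conditional probability of keeping a point in this cell is at least $k^{-d}\underline p_t/(1+\theta)$, because $\int w=1$. In Phase 2, it is at least $(r/k)^d\underline p_t$. The two phases keep at most $N_a$ and $k$ points respectively.

Apply Lemma A.1 to each phase with $\lambda=-\theta$ and $x=k$, and use $1-e^{-\theta}\ge\theta/(1+\theta)$. Outside an event of probability $2e^{-k}$, if the rule has not aborted and the cell is unfinished at time $T$, then
$$\sum_{t\le T}\underline p_t\le(1+\theta)^2k^d\Big(N_a+\frac k\theta\Big)+(1+\theta)\Big(\frac kr\Big)^d\Big(k+\frac k\theta\Big)\le(1+\theta)^4n\nu_a+Ck^{2d^2+3d+1}.$$
By (4.1) and (A.1), it follows that $G_T\le(1+\eta)n\nu_a+Cn^\gamma/k$ throughout the cell. On $\mathrm{Cov}_T$, the supremum of $G_T$ over the cell is at least $(1+\eta)n\nu_a+n^\gamma$. For large $n$, the two bounds are incompatible. So this case meets $\mathrm{Cov}_T$ with probability at most $2k^de^{-k}$.

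**Aborting in Phase 3.** By Proposition A.1, this has at most twice the probability that it has for the array $\mathbf Z^\circ$. Since $N_a\ge(1+\theta)\mathbf EM_a+2k$, a Chernoff bound gives $\mathbf P(M_a>N_a)\le(1+\theta)^{-2k}$. Also, $\mathbf P(\mathrm{Poisson}((1+\theta)n)<n)\le e^{-n/C}$.

The three bounds total at most $Ck^de^{-k/C}\le\exp(-n^c)$. This proves (b). The total variation bound follows from (b) and from (a) applied to indicators. ∎

## Appendix B. Proof of Corollary 4.2

Put $\theta=\eta/20$. Cut $\mathsf C$ into boxes of side $1/J$, where $J$ is a fixed integer with $e^{dB/J}\le1+\theta$. By (4.1), both $\pi=\mathbf Ep_1$ and every sum of the $p_t$ vary by a factor of at most $1+\theta$ on each box. Moreover, $\pi\ge e^{-dB}$.

Let $\widehat\nu$ be the histogram of the first $T_0=\lceil\theta T\rceil$ covariates. On the remaining data, run the rule of Theorem 4.1 with design $\widehat\nu$, with $\theta$ in place of $\eta$, and with $\gamma=1/2$. For large $T$ we have $\widehat\nu\le J^d\le n$ and $B\le n^c$. So the theorem applies conditionally on $\mathcal F_{T_0}$.

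Write $\pi(A)=\int_A\pi$. Let $\mathcal E_0$ be the event that each box $A$ has frequency within $\theta\pi(A)$ of $\pi(A)$ up to time $T_0$. On $\mathcal E_0$ we have $|\widehat\nu/\pi-1|\le3\theta$. Let $\mathcal E_1$ be the event that each box $A$ is visited at least $(1-3\theta)T\pi(A)$ times during $(T_0,T]$. By stationarity and the ergodic theorem, both events have probability tending to one.

For the quantitative bound we use Samson's inequality ([17, Theorem 2], as stated in [23, Theorem 5.1]). For $g\ge0$ and $\lambda>0$,
$$\mathbf Ee^{-\lambda\sum_tg(X_t)}\le\exp\Big(-\lambda\sum_t\mathbf Eg(X_t)+\frac{\lambda^2}2\|\Gamma\|_{\rm op}^2\sum_t\mathbf Eg(X_t)^2\Big).$$
It also applies to each of the two stretches, whose dependency matrices have no larger norm. Taking $g=\mathbf 1_A$ and $g=1-\mathbf 1_A$ shows that $\mathcal E_0\cap\mathcal E_1$ fails with probability at most $C\exp(-T/(C\|\Gamma\|^2_{\rm op}))$.

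Let $G=\sum_{T_0<t\le T}p_t$. Apply Lemma A.1 to the visits to each box, with $\lambda=\theta$ and $x=\theta^2T\pi(A)$. On $\mathcal E_1$, outside an event of probability $Ce^{-T/C}$, this gives $\int_AG\ge(1-5\theta)T\pi(A)$ for every box. Hence $G\ge(1-7\theta)T\pi$ pointwise.

On $\mathcal E_0$ we have $(1+\theta)n\widehat\nu\le(1-15\theta)T\pi$. Since $\pi$ is bounded below, coverage follows for large $T$. Finally, on $\mathcal E_0$ we have $\|\cdot\|^2_{L^2(\pi)}\le\|\cdot\|^2_{L^2(\widehat\nu)}/(1-\eta)$. Part (a) of Theorem 4.1 now gives the risk bound, with $\delta_T$ the probability that $\mathcal E_0$ fails or $\tau>T$. Part (b) and the estimates above bound $\delta_T$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Proposition 6.1

Put $\mu=n\int_A\nu$, and let $N$ count the visits to $A$ up to time $T$. By a Chernoff bound, $S^{\rm iid}$ has at least $(1-\eta/2)\mu$ covariates in $A$, except with probability $e^{-\eta^2\mu/8}$. The selected indices are distinct, so
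$$\mathbf P(N<(1-\eta/2)\mu)\le d_{\rm TV}(S_T,S^{\rm iid})+e^{-\eta^2\mu/8}.$$
Take $\lambda=\eta/4$, so that $e^\lambda-1\le\lambda+\lambda^2$. If $N\ge(1-\eta/2)\mu$ and $\int_AG_T\le(1-\eta)\mu$, then
$$\lambda N-(e^\lambda-1)\int_AG_T\ge\eta^2\mu/16 .$$
By Lemma A.1, this has probability at most $e^{-\eta^2\mu/16}$. ∎

### C.2 Proof of Proposition 6.2

Fix a smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$, $|\psi|\le1$ and $v=\int\psi^2>0$. Choose $\zeta>0$ with $2s(1+\zeta)<d$. Cut $\mathsf C$ into boxes of side $1/J$, where $J=\lceil n^{(1+\zeta)/d}\rceil$. Write $j(x)$ for the box containing $x$, and $\psi_J(x)$ for $\psi$ evaluated at the local coordinate of $x$.

For signs $\omega_j\in\{\pm1\}$, put
$$p_\omega(x)=1+\epsilon\,\omega_{j(x)}\psi_J(x),\qquad\epsilon=\epsilon_0J^{-s}.$$
For a small constant $\epsilon_0$, these densities lie in $[\frac12,2]$ and are $(1,s)$-smooth. By the choice of $\zeta$, $\epsilon\sqrt n\to\infty$.

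For a list $x_{1:n}$, let $W_\omega=\sum_i\omega_{j(x_i)}\psi_J(x_i)$ and define
$$A_\omega=\Big\{\sum_i\psi_J(x_i)^2\ge nv/2,\quad W_\omega\le\epsilon nv/4\Big\}.$$
For iid uniform points, Chebyshev's inequality shows that the probability of $A_\omega$ tends to one, uniformly in $\omega$.

Now draw $\omega$ uniformly and draw the data from $p_\omega$. Let $N_j$ count all data points in box $j$, and put $U=\sum_{j:N_j\ge2}N_j^2$. Every box has mass $J^{-d}$, so $\mathbf EU\le2T^2J^{-d}=o(n)$.

Given the data and the rule's randomness, the signs are independent. The conditional mean of $\omega_j$ is
$$\tanh\Big(\sum_{t:\,j(X_t)=j}\operatorname{artanh}(\epsilon\psi_J(X_t))\Big).$$
It equals $\epsilon\psi_J(X_t)$ if $X_t$ is alone in its box. It is always at most $2\epsilon N_j$ in absolute value. So, for the selected list, $W_\omega$ has conditional mean at least $\epsilon\sum_i\psi_J(x_i)^2-3\epsilon U$ and conditional variance at most $T+U$.

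Since $U/n\to0$ in probability and $\epsilon^2n\to\infty$, Chebyshev's inequality gives $\mathbf P(S_T\in A_\omega)\to0$ on average over $\omega$. For each $n$, choose an $\omega$ for which this probability is at most its average. ∎

## Appendix D. Proofs for Section 7

### D.1 Proof of Theorem 7.1

Rescale so that $\nu$ is supported in $\mathsf C$. Put $t_j=j(\ell+\kappa)$ and define
$$X_j=\xi_{t_j-\ell},\qquad Y_j=(\xi_{t_j-\ell+1},\dots,\xi_{t_j}),\qquad\mathcal F_j=\sigma(\xi_t:t\le t_j).$$
Assumption 3.1 holds by the Markov property. Given $\mathcal F_{j-1}$, the covariate $X_j$ is $N(\mu(\xi_{t_{j-1}}),\Sigma)$. In the nonlinear case, $\mu=f_\star$ and $\Sigma=HH^{\mathsf T}$. In the linear case, $\mu(x)=A^\kappa x$ and $\Sigma=\sum_{i<\kappa}A^iHH^{\mathsf T}(A^i)^{\mathsf T}$. In both cases $\Sigma\succ0$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Invariance gives
$$\pi(x)=\int\phi_\Sigma(x-\mu(x'))\,\pi(dx'),$$
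which is continuous and positive.

The chain $\{\xi_{t_j}\}$ has an everywhere positive transition density and an invariant probability law. Such a chain is positive Harris recurrent [20, Corollary 1]. Averages of bounded functions along it therefore converge almost surely to their $\pi$-means, from every initial state [13, Theorem 17.0.1]. Hence
$$\frac1J\sum_{j\le J}\phi_\Sigma\big(x-\mu(\xi_{t_{j-1}})\big)\to\pi(x).$$
The convergence is uniform on $\mathsf C$, because $\phi_\Sigma$ is Lipschitz.

Take $J=\lfloor T/(\ell+\kappa)\rfloor\ge(1+\eta)Kn-1$, and apply Lemma 5.1 with $R=\log n$. The modified process is $(C\log n,s)$-smooth. The rule acts identically on it with probability $1-o(1)$. On $\mathsf C$, each of its conditional densities differs from the original one by at most $Ce^{-R^2/C}=o(1)$.

So, with probability $1-o(1)$, the modified process satisfies $G_J\ge(1+3\eta/4)Kn\pi$ on $\mathsf C$. Since $K\pi\ge\nu$ and $\pi$ is bounded below on $\mathsf C$, this exceeds $(1+\eta/2)n\nu+\sqrt n$ for large $n$. Apply Theorem 4.1 with $\eta/2$ in place of $\eta$ and with $\gamma=1/2$. ∎

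### D.2 Proof of Proposition 7.1

(a) Two of the selected starting times satisfy $0<t'-t<\ell+\kappa$. If $t'-t\le\ell$, the first state of one rollout equals a state of the other. Otherwise we are in the linear case, and $j=t'-t-\ell$ lies in $[1,\kappa-1]$. Then $\xi_{t'}-A^j\xi_{t+\ell}$ lies in the range of $[H,\dots,A^{j-1}H]$, which is a proper subspace. For independent rollouts whose initial law has a density, each of these finitely many coincidences has probability zero.

(b) Two of the selected states are at most $L$ steps apart. For a fixed such pair of times, the inner product of the states is a sum of $d$ independent variables, each with mean at least $1/2$ and uniformly bounded subexponential norm. By Bernstein's inequality, it exceeds $d/4$ except with probability $e^{-c_0d}$.

For two independent draws from $\nu\le2\pi$, the inner product exceeds $d/4$ with probability at most $4e^{-c_0d}$. Test whether some selected pair has inner product above $d/4$. A union bound over at most $T^2$ pairs under each law gives the claim. ∎
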